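# Sharp Tail Comparison for Minibatch Stochastic Proximal Point Methods: Linearization, Threshold, and Deviation

Claude

*Autonomous unpublished manuscript*

## Abstract

A step of the minibatch stochastic proximal point method (M-SPP) solves a ridge-regularized empirical risk minimization problem. We show that its error is controlled, with exponential confidence, by a single sample mean: the gradient noise at the population proximal point, measured in the geometry of the population objective. The bound holds in Hilbert space for convex losses and regularizers, and needs only second moments. It contains no dimension, entropy term or logarithm of the sample size.

For $L$-smooth losses and minibatch size $n$, the bound applies at confidence $1-\delta$ once the regularization modulus satisfies $\gamma\gtrsim L\log(1/\delta)/n$. The empirical step then nearly solves the population problem with additive noise. We prove that this threshold has the optimal order.

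As consequences, one proximal step attains the fast rate under population quadratic growth around a unique minimizer, and averaged M-SPP with large minibatches satisfies an exponential excess risk bound with optimal variance term. The latter answers a question of Yuan and Li in that regime. The main tool is a change-of-measure inequality on the discrete cube in which monotonicity takes the place of uniform stability.

## 1 Introduction

Let $\mathcal H$ be a separable real Hilbert space. We study the composite problem
$$
\min_{w\in\mathcal H}R(w):=R^\ell(w)+r(w),\qquad R^\ell(w):=\mathbb E_{z\sim\mathcal D}[\ell(w;z)],
$$
with convex loss $\ell(\cdot;z)$ and convex regularizer $r$. Constraints are encoded by allowing $r=+\infty$. For an i.i.d. sample $S=(z_1,\dots,z_n)$, write $R_S(w):=\frac1n\sum_j\ell(w;z_j)+r(w)$.

In high dimension, $R_S$ can be flat in directions along which $R$ is curved. The question of this paper is how much regularization an empirical minimizer needs in order to benefit fully from the curvature of $R$.

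### 1.1 Algorithm and Motivation of Study

*The algorithm.* Given independent minibatches $S_1,\dots,S_T$ of size $n$, M-SPP computes
$$
w_t=\arg\min_w\Big\{R_{S_t}(w)+\frac{\gamma_t}2\|w-w_{t-1}\|^2\Big\}.
$$
For a single step from a fixed point $w_0$, define
$$
F(w):=R(w)+\frac\gamma2\|w-w_0\|^2,\qquad F_S(w):=R_S(w)+\frac\gamma2\|w-w_0\|^2,
$$
and let $v$ and $\hat w$ be their respective minimizers. The gradient noise at $v$ is
$$
\xi(z):=\nabla\ell(v;z)-\nabla R^\ell(v),\qquad \xi_S:=\frac1n\sum_{j=1}^n\xi(z_j).
$$
Our benchmark is the *linearized step*
$$
\tilde w:=\arg\min_w\big\{\tilde F_S(w):=F(w)+\langle\xi_S,w-v\rangle\big\}.
$$
It has the exact population curvature and depends on the data only through $\xi_S$.

*Prior results and limitations.* Yuan and Li (2023) analyze M-SPP for $L$-smooth losses when $R$ has quadratic growth with modulus $\lambda$. Their work leaves three issues open.

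1. For bounded $T$, their rate is $n^{-1/2}$. They attribute this to the slow rate of regularized empirical risk minimization (ERM), and they restore the fast rate with a preliminary phase of order $\lambda n/L$ steps.
2. Under quadratic growth, their deviation bound concerns the distance to the minimizers, averaged over a random shuffling. They pose exponential bounds on the excess risk as an open problem.
3. They ask for an extension to non-parametric learning.

The same obstacle appears in all three. Uniform stability sees only the curvature $\gamma$ of the proximal term. Uniform convergence sees the curvature of $R$, but pays for the complexity of the class.

### 1.2 Our Contributions and Main Results

For $\tau>0$, define
$$
\mathcal E(u):=F(v+u)-F(v),\qquad K_\tau:=\{u:\mathcal E(u)\le\tau\},\qquad |x|_\tau:=\sup_{u\in K_\tau}|\langle x,u\rangle|,
$$
$$
V(\tau):=\sup_{u\in K_\tau}\mathbb E\|\nabla\ell(v+u;z)-\nabla\ell(v;z)\|^2 .
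$$
Convexity shows that $F(\tilde w)-F(v)\le\tau$ whenever $|\xi_S|_\tau\le\tau/4$. Our main result, Theorem 1, is that the same event controls the actual step:
$$
\mathbb P\big(F(\hat w)-F(v)>\tau\big)\ \lesssim\ \mathbb P\Big(|\xi_S|_\tau>\frac\tau4\Big)+\exp\Big(-c\,\frac{\gamma n\tau}{V(\tau)}\Big).
$$
The first term concerns an average of independent vectors at one deterministic point. For $L$-smooth losses the second term is at most $\exp(-c\gamma n/(2L))$, whatever the dimension or the conditioning of $R$.

For smooth losses we obtain four further results.

- **Linearization (Theorem 2).** The point $\hat w$ minimizes $\tilde F_S$ up to an error of order $\tau\sqrt{L\log(1/\delta)/(\gamma n)}$.
- **Sharp threshold (Theorem 3).** The condition $\gamma\gtrsim L\log(1/\delta)/n$ cannot be weakened. Its factor $L/n$ is needed even when $R$ has bounded condition number.
- **One step suffices (Theorem 4).** When the minimizer is unique, a single step attains the rate of the two-phase method, with exponential confidence.
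- **Exponential bounds for M-SPP (Theorem 5).** With sub-Gaussian noise and large minibatches, the averaged iterate has excess risk of order $(R(w_0)-R^*)/T^2+\sigma^2\log(1/\delta)/(\lambda nT)$.

### 1.3 Related Work

*Stochastic proximal point methods.* Wang, Wang and Srebro (2017) analyze minibatch proximal updates for Lipschitz losses through stability. Asi et al. (2020) study model-based variants. Yuan and Li (2023) treat smooth losses using the self-bounding property of Srebro, Sridharan and Tewari (2010).

*Empirical risk minimization.* Localized noise widths describe the error of convex least squares (Chatterjee, 2014). Linearly tilted population problems describe asymptotic optimality (Duchi and Ruan, 2021), and Spokoiny (2017) proves finite-sample expansions under conditions on an effective dimension. Mendelson (2015) separates the error of ERM into a noise term and a second complexity term, which ensures that the empirical curvature is adequate. Theorem 1 has a similar form, with a condition on $\gamma n$ replacing the second complexity.

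For ridge regression, Mourtada and Rosasco (2022) reach the threshold $L/n$ in expectation. Marteau-Ferey et al. (2019) obtain high-probability bounds for self-concordant losses by concentrating Hessians. Without regularization, ERM can fall far short of its asymptotic benchmark (Jiang and Pananjady, 2026).

*Algorithmic stability and generalization.* Exponential bounds under uniform stability were developed by Bousquet and Elisseeff (2002), Feldman and Vondrák (2019), Bousquet, Klochkov and Zhivotovskiy (2020), and Klochkov and Zhivotovskiy (2021). Nguyen-Cung and Nguyen (2026a, 2026b) removed the remaining factor $\log n$.

We borrow from Nguyen-Cung and Nguyen (2026a) the idea of reading an exponential moment as an expected number of fixed points of a random map on the cube. They bound this number using bounded differences. We instead show that monotonicity allows at most one *robust* fixed point. The resulting inequality is a discrete analogue of the Gaussian change-of-variables formula of Ramer (1974).

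### 1.4 Notation and Paper Organization

The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\nabla R^\ell(w)=\mathbb E\nabla\ell(w;z)$. When $R$ has minimizers, $W^*$ is their set, $R^*$ is the minimal value, and $D(w,W^*)$ is the distance from $w$ to $W^*$. All random quantities are assumed measurable.

Section 2 treats a single step, and Section 3 derives excess risk bounds. Section 4 compares them with earlier results, and Section 5 concludes. The proofs are in the appendices.

## 2 A Tail Comparison for the Proximal Step

### 2.1 Basic Assumptions

**Assumption 1.** Each $\ell(\cdot;z)$ is convex and differentiable on $\mathcal H$. For every $w$, both $\mathbb E|\ell(w;z)|$ and $\mathbb E\|\nabla\ell(w;z)\|^2$ are finite. The function $r$ is proper, convex and lower semicontinuous.

Assumption 1 is in force throughout. The next assumption is used only where stated.

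**Assumption 2.** Each $\nabla\ell(\cdot;z)$ is $L$-Lipschitz on $\mathcal H$.

### 2.2 Main Results

**Theorem 1 (Tail comparison).** *For all $n\ge1$, $\gamma>0$ and $\tau>0$,*
$$
\mathbb P\big(F(\hat w)-F(v)>\tau\big)\le 2^{15}\,\mathbb P\Big(|\xi_S|_\tau>\frac\tau4\Big)+2^{13}\exp\Big(-\frac{\gamma n\tau}{2^{13}V(\tau)}\Big).
$$
*The last term is read as zero if $V(\tau)=0$. Under Assumption 2, $V(\tau)\le2L\tau$.*

*Proof.* We pair the sample with a ghost sample and exchange points within pairs. Strong convexity makes the loss differences a monotone field on the resulting cube. This lets us tilt the uniform measure towards overfitting while keeping its total mass bounded. See Appendices A.1 and A.2. ∎

**Remark 1.** The first term is unavoidable. For linear losses and quadratic $r$, the event $|\xi_S|_\tau>\tau/4$ is exactly the event $F(\hat w)-F(v)>\tau/64$.

**Remark 2.** The quantity $V(\tau)$ is only a second moment, yet its contribution is exponentially small. Heavy tails can therefore harm the step only through the mean gradient at $v$.

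The following corollary shows how population curvature enters.

**Corollary 1.** *Suppose that $V(\tau)\le2L\tau$. Let $A\succeq\gamma\,\mathrm{Id}$ be a bounded self-adjoint operator with $\langle u,Au\rangle\le2\tau$ on $K_\tau$. Then*
$$
\mathbb P\big(F(\hat w)-F(v)>\tau\big)\le 2^{15}\,\mathbb P\big(32\|A^{-1/2}\xi_S\|^2>\tau\big)+2^{13}e^{-\gamma n/(2^{14}L)}.
$$
*The choice $A=\gamma\,\mathrm{Id}$ is always admissible.*

*Proof.* Use $|\xi_S|_\tau\le\sqrt{2\tau}\,\|A^{-1/2}\xi_S\|$ in Theorem 1. The last claim is the strong convexity of $F$. ∎

**Remark 3 (Non-parametric learning).** We have $\mathbb E\|A^{-1/2}\xi_S\|^2=\operatorname{tr}(A^{-1}\operatorname{Cov}\xi)/n$, which is the usual effective-dimension rate. The condition on $A$ involves only the population objective near $v$. Individual losses need not have Hessians.

For least squares with features $x\in\mathcal H$, put $\Sigma=\mathbb E[x\otimes x]$. For any $r$ one may take $A=\Sigma+\gamma\,\mathrm{Id}$, and any $L$ with $\mathbb E[\|x\|^2x\otimes x]\preceq LA$. For centered Gaussian features, $L=3\operatorname{tr}\Sigma$ works, although Assumption 2 fails.

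Under smoothness, the empirical and linearized problems are also close on the same sample.

**Theorem 2 (Linearization).** *Let Assumption 2 hold and let $\delta\in(0,1/e]$. Suppose that*
$$
\mathbb P(|\xi_S|_\tau>\tau/4)\le\delta\qquad\text{and}\qquad \gamma\ge\frac{2^{14}L\log(1/\delta)}n .
$$
*Then, with probability at least $1-2^{16}\delta$,*
$$
\big[\tilde F_S(\hat w)-\tilde F_S(\tilde w)\big]+\big[F_S(\tilde w)-F_S(\hat w)\big]\le52\,\tau\sqrt{\frac{L\log(1/\delta)}{\gamma n}} .
$$

*Proof.* See Appendix A.3. ∎

**Remark 4.** Both brackets are nonnegative. For least squares with $r=0$, the first equals $\frac12\|A^{1/2}(\hat w-v)+A^{-1/2}\xi_S\|^2$, with $A$ as in Remark 3. Theorem 2 thus extends the classical first-order expansion of an M-estimator. It covers constraints and nonsmooth regularizers, and it requires no identification of an active set.

### 2.3 Sharpness of the Threshold

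**Theorem 3.** *Let $n\ge1$, $\gamma\in(0,1]$ and $\delta\in(0,1/e]$. There are finite-dimensional problems, with $r=0$ and nonnegative convex losses, that have the following properties.*

*(a) The losses are $3$-smooth, $R$ is $\frac12$-strongly convex, and $w_0$ minimizes $R$. The level $\tau=64/n$ satisfies $\mathbb P(|\xi_S|_\tau>\tau/4)\le\delta$. Nevertheless, with probability at least $1-\delta$,*
$$
F(\hat w)-F(v)\ge R(\hat w)-R^*\gtrsim\frac{\tau}{\gamma n}.
$$

*(b) Suppose that $\log(1/\delta)\le2n$. The losses are $1$-smooth on $\mathbb R$, and some $\tau>0$ satisfies $\mathbb P(|\xi_S|_\tau>\tau/4)\le\delta$. Nevertheless, with probability at least $\sqrt\delta$,*
$$
F(\hat w)-F(v)\ge\tau\Big(\frac{\log(1/\delta)}{224\,\gamma n}\Big)^2 .
$$

*Proof.* See Appendix A.4. ∎

**Remark 5.** By part (a), good population conditioning cannot replace the requirement $\gamma\gtrsim L/n$. By part (b), the exponent in Theorem 1 is optimal up to a constant factor.

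## 3 Excess Risk Guarantees with High Probability

**Assumption 3.** The set $W^*$ is nonempty, and $R(w)-R^*\ge\frac\lambda2D^2(w,W^*)$ for all $w$, where $\lambda>0$.

For $w^*\in W^*$, put $\zeta(z):=\nabla\ell(w^*;z)-\nabla R^\ell(w^*)$, and let $\zeta_S$ be its sample mean.

### 3.1 A Single Proximal Step

**Theorem 4.** *Let Assumptions 2 and 3 hold with $W^*=\{w^*\}$, and let $\delta\in(0,1/e]$. Suppose that $\nu>0$ satisfies $\mathbb P(\|\zeta_S\|>\nu)\le\delta$, and that $\gamma\ge2^{14}L\log(1/\delta)/n$. Then, with probability at least $1-2^{17}\delta$,*
$$
R(\hat w)-R^*\lesssim\frac{\nu^2+\gamma^2\|w_0-w^*\|^2}{\lambda}.
$$
*In particular, the smallest allowed $\gamma$ gives*
$$
R(\hat w)-R^*\lesssim\frac{\nu^2}\lambda+\frac{L^2\log^2(1/\delta)}{\lambda^2n^2}\,[R(w_0)-R^*].
$$

*Proof.* See Appendix B.1. ∎

**Remark 6.** If $\ell$ and $r$ are nonnegative, then $\mathbb E\|\zeta_S\|^2\le2LR^*/n$. At constant confidence, one step on all $N$ samples therefore has excess risk of order
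$$
\frac{L^2[R(w_0)-R^*]}{\lambda^2N^2}+\frac{LR^*}{\lambda N}.
$$
This is the bound that Yuan and Li (2023, Theorem 2(a)) prove in expectation for their two-phase method. Our choice of $\gamma$ requires no knowledge of $\lambda$, of the noise level, or of $\|w_0-w^*\|$.

### 3.2 The Averaged M-SPP Iterate

The next result allows multiple minimizers.

**Theorem 5.** *Let Assumptions 2 and 3 hold, and suppose that $\mathbb E\exp(\|\zeta(z)\|^2/\sigma^2)\le2$ for every $w^*\in W^*$. Let $\delta\in(0,1/e]$ and $\gamma_t=\lambda t/8$. Suppose that $n\ge C(L/\lambda)\log(T/\delta)$ for a sufficiently large absolute constant $C$. Then, with probability at least $1-\delta$, the average $\bar w_T=\frac2{T(T+1)}\sum_{t=1}^Ttw_t$ satisfies*
$$
R(\bar w_T)-R^*\lesssim\frac{R(w_0)-R^*}{T^2}+\frac{\sigma^2\log(1/\delta)}{\lambda nT}.
$$

*Proof.* See Appendix B.2. ∎

**Remark 7.** The variance term is optimal already for estimating a Gaussian mean. The weights and moduli are those of Yuan and Li (2023, Theorem 1(a)) with $\rho=1/2$. The condition on $n$ matches that of their deviation theorem up to the logarithm. No shuffling is used, and the losses may be unbounded.

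## 4 Comparison with Prior Methods

*Comparison with M-SPP and ERM bounds.* Table 1 lists results for smooth convex losses when only the population risk is assumed to be curved. Here $N=nT$ and $\kappa=L/\lambda$. The bounds omit problem constants and confidence factors.

| Result | Method | Bound | Type | Further conditions |
|---|---|---|---|---|
| Yuan and Li, Thm. 1(a) | one step | $N^{-1/2}$ | risk, in expectation | tuned $\gamma$ |
| Yuan and Li, Thm. 2(a) | order $T+n/\kappa$ steps | $N^{-2}+R^*/N$ | risk, in expectation | $n\gtrsim\kappa$ |
| Yuan and Li, Thm. 6 | shuffled M-SPP | $T^{-1}+\log T/\sqrt N$ | distance, exponential | bounded loss, $n\gtrsim\kappa$ |
| Zhang, Yang and Jin (2017) | ERM | $N^{-2}+R^*/N$ | risk, exponential | $R$ strongly convex, $N\gtrsim\kappa\dim\mathcal H$ up to logarithms |
| **Theorem 4** | one step | $N^{-2}+\nu^2$ | risk, exponential | unique minimizer |
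| **Theorem 5** | M-SPP | $T^{-2}+\sigma^2/N$ | risk, exponential | $n\gtrsim\kappa\log(T/\delta)$ |

*Table 1: Guarantees under population growth.*

*Comparison with stability bounds.* For $G$-Lipschitz losses, $V(\tau)\le4G^2$ and $|\xi_S|_\tau\le\sqrt{2\tau/\gamma}\,\|\xi_S\|$. Theorem 1 then gives $F(\hat w)-F(v)\lesssim G^2\log(1/\delta)/(\gamma n)$, the rate obtained by Nguyen-Cung and Nguyen (2026b). This is the case in which all population curvature is discarded.

The $N^{-2}$-type bounds of Zhu et al. (2024) and Nguyen-Cung and Nguyen (2026b) rely on small uniform gradient stability or on a growth condition for the empirical risk. The general gradient stability bound for a proximal step has order $LG/(\gamma n)$, which does not tend to zero at our threshold.

## 5 Conclusions and Future Prospects

Above the threshold $\gamma\asymp L\log(1/\delta)/n$, a minibatch proximal step behaves like a population step with additive noise. Below it, the comparison can fail. The analysis of the step therefore reduces to the geometry of the population objective and the concentration of one sample mean.

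Our results concern exact proximal steps, and the constants have not been optimized. We have not determined whether the square root in Theorem 2 is necessary. Extending Theorem 5 to smaller minibatches and to the last iterate also remains to be done.

## Appendix A: Proofs for the Results in Section 2

### A.1 Preliminary Lemmas

Let
$$
\varphi(x):=\log(1+\tanh x)=x-\log\cosh x .
$$
This function is concave and $2$-Lipschitz. Since $\log\cosh x\le\min\{x^2/2,|x|\}$,
$$
\tfrac12\varphi(2x)\ge x-\min\{x^2,|x|\}.\tag{1}
$$
For $\epsilon,\epsilon'\in\{\pm1\}^n$, write $I(\epsilon,\epsilon'):=\{j:\epsilon_j\ne\epsilon'_j\}$.

**Lemma 1 (Change of measure on the cube).** *Let $\mathcal A\subseteq\{\pm1\}^n$. For $\epsilon\in\mathcal A$, let $\Theta(\epsilon)\in\mathbb R^n$, and let $a(\epsilon)\in[0,\infty)^n$ satisfy $\sum_ja_j(\epsilon)^2\le1/8$. Suppose that for all $\epsilon,\epsilon'\in\mathcal A$, with $I=I(\epsilon,\epsilon')$,*
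$$
\sum_{j\in I}\big(\Theta_j(\epsilon)+\Theta_j(\epsilon')\big)\le\Big(\sum_{j\in I}a_j(\epsilon)\Big)^2+\Big(\sum_{j\in I}a_j(\epsilon')\Big)^2.\tag{2}
$$
*Then*
$$
2^{-n}\sum_{\epsilon\in\mathcal A}\exp\Big(\sum_j\varphi(\Theta_j(\epsilon))\Big)\le2 .
$$

*Proof.* Let $U_1,\dots,U_n$ be independent, with the symmetric law $\mathbb P(U_j<x)=(1+\tanh x)/2$. Define the margins $m_j(\epsilon):=\Theta_j(\epsilon)-\epsilon_jU_j$. Call $\epsilon\in\mathcal A$ *robust* if
$$
\sum_{j\in I}m_j(\epsilon)>\Big(\sum_{j\in I}a_j(\epsilon)\Big)^2\quad\text{for every nonempty }I\subseteq\{1,\dots,n\}.
$$
Suppose two distinct points were robust, and add their inequalities for $I=I(\epsilon,\epsilon')$. The terms involving $U_j$ cancel, which contradicts (2). Hence
$$
\sum_{\epsilon\in\mathcal A}\mathbb P(\epsilon\text{ is robust})\le1 .
$$

Fix $\epsilon\in\mathcal A$ and drop it from the notation. The event $B$ that all margins are positive has probability $2^{-n}\exp(\sum_j\varphi(\Theta_j))$. It remains to show that $\mathbb P(\text{robust}\mid B)\ge1/2$.

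Given $B$, the margins are independent, and for $x\ge0$,
$$
\mathbb P(m_j>x\mid B)=\frac{1+e^{-2\Theta_j}}{1+e^{-2\Theta_j+2x}}\ge e^{-2x}\ge1-2x .
$$
Robustness is increasing in the margins. By stochastic domination, we may therefore take them to be independent and uniform on $(0,1/2)$. Coordinates with $a_j=0$ only help, so we discard them.

Now $\rho_j:=m_j/a_j$ is uniform on $(0,1/(2a_j))$. As $x$ decreases, $\mathbf 1\{\rho_j\le x\}/\mathbb P(\rho_j\le x)$ is a martingale. By independence, so is
$$
M(x):=\sum_j\frac{a_j\mathbf 1\{\rho_j\le x\}}{\min\{x,1/(2a_j)\}},\qquad x>0 .
$$
It is nonnegative and has mean $2\sum_ja_j^2\le1/4$. By Doob's maximal inequality, $\sup_xM(x)<1/2$ with probability at least $1/2$.

On that event, taking $x=\rho_i$ gives $\rho_i>2\sum_{j:\rho_j\le\rho_i}a_j$ for every $i$. Thus, for every nonempty $I$,
$$
\sum_{i\in I}m_i=\sum_{i\in I}a_i\rho_i>2\sum_{i,j\in I:\ \rho_j\le\rho_i}a_ia_j\ge\Big(\sum_{i\in I}a_i\Big)^2.\qquad∎
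$$

The next lemma is a form of the lower bound on Rademacher tails due to Montgomery-Smith (1990). We include a proof.

**Lemma 2.** *Let $y\in\mathbb R^n$ and $q\ge8$. Let $X=\sum_j\epsilon_jy_j$, with independent uniform signs. If $\mathbb P(|X|>1)\le e^{-q-1}$, then $\sum_j\log\cosh(qy_j/2)\le q$.*

*Proof.* Assume $y\neq0$, and choose $t>0$ with $\sum_jty_j\tanh(ty_j)=q$. Put $\Lambda(t)=\sum_j\log\cosh(ty_j)$. The inequalities $\frac12x\tanh x\le\log\cosh x\le x\tanh x$ give $q/2\le\Lambda(t)\le q$.

Under the law with density $e^{tX-\Lambda(t)}$, the variable $tX$ has mean $q$ and variance $\sum_j(ty_j)^2/\cosh^2(ty_j)\le q$. By Chebyshev's inequality, it lies in $[q/2,3q/2]$ with probability at least $1/2$. Returning to the uniform law,
$$
\mathbb P(tX\ge q/2)\ge\tfrac12e^{q/2-3q/2}>e^{-q-1}.
$$
The hypothesis now forces $t\ge q/2$. Hence $\Lambda(q/2)\le\Lambda(t)\le q$. ∎

*A decomposition.* Define
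$$
h(u;z):=\ell(v+u;z)-\ell(v;z)-\langle\nabla\ell(v;z),u\rangle\ge0 .
$$
Let $H$ and $H_S$ be its population and sample means, and put $Q:=\mathcal E-H$. The function $Q$ is $\gamma$-strongly convex, and $Q(0)=0$.

For $0<t<1$, we have $Q(u)\ge Q(tu)/t\ge-H(tu)/t$. The right side tends to zero as $t\downarrow0$, by dominated convergence. Thus $0$ minimizes $Q$, and $Q(u)\ge\frac\gamma2\|u\|^2$. In particular,
$$
H(u)\le\tau\quad\text{and}\quad\|u\|^2\le2\tau/\gamma\qquad\text{for }u\in K_\tau.\tag{3}
$$
Under Assumption 2, $h(\cdot;z)$ is nonnegative and $L$-smooth, so $\|\nabla h\|^2\le2Lh$. Together with (3), this proves $V(\tau)\le2L\tau$.

For $\alpha\in\{0,1\}$, put
$$
J^\alpha_S(u):=\langle\xi_S,u\rangle+\alpha H_S(u)+(1-\alpha)H(u)+Q(u).
$$
Then $J_S^1(u)=F_S(v+u)-F_S(v)$ and $J_S^0(u)=\tilde F_S(v+u)-\tilde F_S(v)$.

Fix $\tau$, and let $u^\alpha(S)$ minimize $J_S^\alpha$ over the closed convex set $K_\tau$. We will use two facts.

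- **(F1)** If $\mathcal E(u^\alpha(S))<\tau$, then $u^\alpha(S)$ is the unconstrained minimizer. Otherwise a short step towards that minimizer would stay in $K_\tau$ and decrease $J^\alpha_S$.
- **(F2)** If $|\xi_S|_\tau\le\tau/4$, then $\alpha H_S+(1-\alpha)H+Q\le\tau/4$ at $u^\alpha(S)$. This follows from $J_S^\alpha(u^\alpha(S))\le J^\alpha_S(0)=0$.

*Symmetrization.* Draw $2n$ independent observations, arranged in pairs $(z_j^+,z_j^-)$, and independent uniform signs $\epsilon_j$. Set $z_j=z_j^{\epsilon_j}$ and $z'_j=z_j^{-\epsilon_j}$. Then $S=(z_j)$ and $S'=(z'_j)$ are independent samples from $\mathcal D^n$.

With $u=u^\alpha(S)$, define
$$
y_j=\frac{\langle\xi(z'_j)-\xi(z_j),u\rangle}{n\tau},\qquad \eta_j=\frac{h(u;z_j)}{n\tau},\qquad\eta'_j=\frac{h(u;z'_j)}{n\tau},\qquad g_j=\eta'_j-\eta_j .
$$
Once the pairs are fixed, these quantities and $u$ are functions of $\epsilon$. Let
$$
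\pi:=\mathbb P_\epsilon\big(|\xi_{S'}-\xi_S|_\tau>\tau\big),\qquad\delta_0:=\mathbb P(|\xi_S|_\tau>\tau/4).
$$
Then $\mathbb E\pi\le2\delta_0$. Given the pairs, $|\sum_jy_j|\le1$ except with probability at most $\pi$.

**Lemma 3.** *Fix the pairs, $\alpha\in\{0,1\}$, $\beta\in\mathbb R$ and $x\ge0$. Let $q\ge8$ satisfy $\pi\le e^{-q-1}$. Suppose that numbers $c_j(\epsilon)\ge0$ satisfy, for all $\epsilon,\epsilon'$ and all $j\in I(\epsilon,\epsilon')$,*
$$
\beta\big(g_j(\epsilon)+g_j(\epsilon')\big)\le|\beta|\,d\,\big(c_j(\epsilon)+c_j(\epsilon')\big),\qquad d:=\sqrt{\gamma/\tau}\,\|u(\epsilon)-u(\epsilon')\|.\tag{4}
$$
*Let $\mathcal A$ be the set of sign vectors for which*
$$
\Big|\sum_jy_j\Big|\le1,\qquad\alpha\sum_j|g_j|\le\frac32,\qquad\beta^2\sum_jc_j^2\le\frac q{16},\qquad\frac12\sum_j\varphi(2\beta g_j)\ge\frac{3q}2+x .
$$
*Then $\mathbb P_\epsilon(\mathcal A)\le2e^{-x}$.*

*Proof.* Take two sign vectors $\epsilon,\epsilon'$, with objectives $J,J'$ and constrained minimizers $u,u'$. Put $I=I(\epsilon,\epsilon')$. Strong convexity gives
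$$
(J'-J)(u)+(J-J')(u')\ge\gamma\|u-u'\|^2 .
$$
The two objectives differ only through the pairs indexed by $I$. Dividing by $\tau$, we obtain the monotonicity relation
$$
\sum_{j\in I}\big[(y_j+\alpha g_j)(\epsilon)+(y_j+\alpha g_j)(\epsilon')\big]\ge d^2.\tag{5}
$$

Set $s=q/4$ and $\Theta_j=\beta g_j-s(y_j+\alpha g_j)$. Write $c_I=\sum_{j\in I}c_j(\epsilon)$ and $c'_I=\sum_{j\in I}c_j(\epsilon')$. By (4) and (5),
$$
\sum_{j\in I}\big(\Theta_j(\epsilon)+\Theta_j(\epsilon')\big)\le|\beta|d(c_I+c'_I)-sd^2\le\frac{\beta^2}{2s}\big(c_I^2+c_I'^2\big).
$$
Thus (2) holds with $a_j=|\beta|c_j/\sqrt{2s}$. On $\mathcal A$ we also have $\sum_ja_j^2\le1/8$.

Next, fix $\epsilon\in\mathcal A$. Multiplying the numbers $y_j(\epsilon)$ by fresh signs amounts to exchanging points within pairs while holding $u(\epsilon)\in K_\tau$ fixed. The resulting sum therefore exceeds $1$ in absolute value with probability at most $\pi$. Lemma 2 gives $\sum_j\log\cosh(2sy_j)\le q$. Hence
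$$
\frac12\sum_j\varphi(-2sy_j)\ge-s-\frac q2=-\frac{3q}4 .
$$
Since $\varphi$ is concave and $2$-Lipschitz,
$$
\sum_j\varphi(\Theta_j)\ge\frac12\sum_j\varphi(2\beta g_j)+\frac12\sum_j\varphi(-2sy_j)-2s\alpha\sum_j|g_j|\ge x .
$$
Lemma 1 now yields $e^x\,\mathbb P_\epsilon(\mathcal A)\le2$. ∎

### A.2 Proof of Theorem 1

Let $k=\gamma n\tau/V(\tau)$. If $V(\tau)=0$, take any finite $k$ and let it tend to infinity at the end. We may assume $k\ge2^{16}$, since otherwise the claimed bound exceeds one. Take $\alpha=1$.

*Step 1: Localization.* Let
$$
B=\{F(\hat w)-F(v)>\tau,\ |\xi_S|_\tau\le\tau/4\}.
$$
On $B$, (F1) gives $H(u)+Q(u)=\tau$, and (F2) gives $H_S(u)+Q(u)\le\tau/4$. Since $Q\ge0$,
$$
\sum_j\eta_j\le\frac14,\qquad \frac{H(u)}\tau-2\sum_j\eta_j\ge\frac12.\tag{6}
$$

*Step 2: Sensitivities at the ghost points.* Define
$$
c_j=\frac{\|\nabla h(u;z'_j)\|}{n\sqrt{\gamma\tau}}.
$$
Let $j\in I(\epsilon,\epsilon')$, and write $u=u(\epsilon)$ and $u'=u(\epsilon')$. Let $z$ and $z'$ be the training and ghost points of pair $j$ under $\epsilon$. Under $\epsilon'$, the ghost point is $z$. By convexity,
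$$
\begin{aligned}
n\tau\big(g_j(\epsilon)+g_j(\epsilon')\big)&=[h(u;z')-h(u';z')]+[h(u';z)-h(u;z)]\\
&\le\big(\|\nabla h(u;z')\|+\|\nabla h(u';z)\|\big)\|u-u'\| .
\end{aligned}
$$
This is (4) for every $\beta>0$. Each gradient is evaluated at a ghost point of the corresponding minimizer, which is why second moments will suffice.

Convexity also gives $h(u;z)\le\langle\nabla h(u;z),u\rangle$. By (3), it follows that $\eta'_j\le\sqrt2\,c_j$.

Given $S$, the point $u$ is fixed. Hence $\sum_jc_j^2$ has conditional mean at most $1/k$, and $\sum_j\eta'_j$ has conditional mean $H(u)/\tau$ and variance at most $2/k$. By the inequalities of Markov and Chebyshev,
$$
\sum_jc_j^2\le\frac4k,\qquad\Big|\sum_j\eta'_j-\frac{H(u)}\tau\Big|\le\frac14\tag{7}
$$
both hold with conditional probability at least $3/4-32/k\ge1/2$. Let $B'$ be the intersection of $B$ with the event (7). Then $\mathbb P(B)\le2\mathbb P(B')$.

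*Step 3: Change of measure.* Fix the pairs, and set
$$
q=\min\{\log(1/\pi)-1,\ 2^{-13}k\}.
$$
Suppose first that $q\ge8$, and put $\beta=\sqrt{qk}/8$. On $B'$, relations (3), (6) and (7) give $\sum_j|g_j|\le3/2$ and $\beta^2\sum_jc_j^2\le q/16$.

Apply (1), using its quadratic bound when $g_j\ge0$ and its linear bound when $g_j<0$. On $B'$ this yields
$$
\frac12\sum_j\varphi(2\beta g_j)\ge\beta\sum_j(\eta'_j-2\eta_j)-\beta^2\sum_j\eta_j'^2\ge\frac\beta4-\frac q8\ge\frac{5q}2 .
$$
The last step uses $\sqrt{qk}\ge90q$. Lemma 3 with $x=q$ now shows that
$$
\mathbb P_\epsilon(B')\le\pi+2e^{-q}\le e^{8-q}.
$$
If $q<8$, the bound $\mathbb P_\epsilon(B')\le e^{8-q}$ is trivial. In both cases,
$$
\mathbb P_\epsilon(B')\le e^9\pi+e^8e^{-k/2^{13}}.
$$
Averaging over the pairs gives
$$
\mathbb P\big(F(\hat w)-F(v)>\tau\big)\le\delta_0+2\mathbb P(B')\le(1+4e^9)\delta_0+2e^8e^{-k/2^{13}}.
$$
Finally, $1+4e^9\le2^{15}$ and $2e^8\le2^{13}$. ∎

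### A.3 Proof of Theorem 2

Put $k=\gamma n/L$ and $p=\log(1/\delta)$, so that $\sqrt{p/k}\le1/128$. Fix $\alpha\in\{0,1\}$, and let $W=\sum_j(\eta_j+\eta_j')$.

Smoothness and (3) give $\eta_j,\eta'_j\le1/k$. Hence $\sum_jg_j^2\le W/k$. Since $\|\nabla h\|^2\le2Lh$, the function $\sqrt h$ is $\sqrt{L/2}$-Lipschitz, and therefore
$$
|h(u;z)-h(u';z)|\le\sqrt{L/2}\,\|u-u'\|\big(\sqrt{h(u;z)}+\sqrt{h(u';z)}\big).
$$
Apply this to both points of a pair, and use $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$. It follows that (4) holds for either sign of $\beta$, with $c_j=\sqrt{(\eta_j+\eta'_j)/k}$. In particular, $\sum_jc_j^2=W/k$.

Consider the event that, for every integer $i\ge0$,
$$
\alpha\sum_j|g_j|\le\frac32\ \text{ and }\ W\le4^{i+1}\quad\Longrightarrow\quad\Big|\sum_jg_j\Big|\le24\cdot4^i\sqrt{p/k}.\tag{8}
$$
Fix the pairs, and put $q=\min\{\log(1/\pi)-1,p\}$. Suppose that $q\ge8$ and that (8) fails at $i$. Take $\beta=\pm2^{-i}\sqrt{qk}/8$, with the sign of $\sum_jg_j$. Then $\beta^2W/k\le q/16$, and (1) gives
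$$
\frac12\sum_j\varphi(2\beta g_j)\ge3\cdot2^iq-\frac q{16}\ge\frac{3q}2+2^iq .
$$
Apply Lemma 3 with a union bound over $i$ and the two signs. The event (8) fails with conditional probability at most
$$
\pi+4\sum_{i\ge0}e^{-2^iq}\le e^{8-q}.
$$
The bound $e^{8-q}$ is trivial for $q<8$. Thus (8) fails with unconditional probability at most $(2e^9+e^8)\delta$.

Given $S$, the variables $\eta'_j$ are independent, lie in $[0,1/k]$, and have total variance at most $1/k$. By Bernstein's inequality, except with probability $2\delta$,
$$
\Big|\sum_j\eta'_j-\frac{H(u)}\tau\Big|\le2\sqrt{p/k}.\tag{9}
$$

Now assume (8), (9) and $|\xi_S|_\tau\le\tau/4$. Then $\sum_j\eta'_j\le5/4$. We check the premise of (8) at $i=0$.

- If $\alpha=1$, then (F2) gives $\sum_j|g_j|\le W\le3/2$.
- If $\alpha=0$, suppose that $4^i<W\le4^{i+1}$ for some $i\ge1$. Then (8) gives $W=2\sum_j\eta'_j-\sum_jg_j\le5/2+W/4$, which is impossible. Hence $W\le4$.

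Combining (8) at $i=0$ with (9), we get
$$
|(H-H_S)(u^\alpha(S))|\le26\,\tau\sqrt{p/k}\le\tau/4.\tag{10}
$$
All the events used, for both values of $\alpha$, hold together except with probability $[2(2e^9+e^8+2)+1]\delta\le2^{16}\delta$.

By (F2) and (10), $\mathcal E(u^\alpha(S))\le\tau/2$. So (F1) gives $u^1(S)=\hat w-v$ and $u^0(S)=\tilde w-v$. Since $J^0_S-J^1_S=H-H_S$, the quantity in the theorem equals
$$
(H-H_S)(u^1(S))-(H-H_S)(u^0(S)).
$$
The claim follows from (10). ∎

### A.4 Proof of Theorem 3

**Part (a).** We reserve a direction for each possible sample, in the tradition of the lower bounds of Shalev-Shwartz et al. (2010) and Feldman (2016). Encoding the sample in one block of the parameter is also used by Burla and Livni (2026).

Let $z$ be uniform on $\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$, with $m\ge n^2/\delta$. Let $\mathcal S$ be the family of sets of $n$ pairwise orthogonal such vectors. For $I\in\mathcal S$, put $s_I=\sum_{z\in I}z$. These points have norm $\sqrt n$, and their mutual distances are at least $\sqrt2$.

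On $\mathbb R^m\times\mathbb R^{\mathcal S}$, define
$$
P(Y,X)=\sum_{I\in\mathcal S}\big(1-4\|Y-s_I\|^2\big)_+^3\sin X_I .
$$
The summands are $C^2$ and have disjoint supports. The operator norms of their Hessians are bounded by an absolute constant. Choose an absolute $c\in(0,1]$ with $c\|\nabla^2P\|\le1/2$ everywhere.

With $M=(1+\gamma)n$ and $w=(y,x)$, set
$$
\psi(w)=\frac12\|y\|^2+\frac\gamma2\|x\|^2-\frac c{M^2}P(My,M\sqrt\gamma\,x),
$$
$$
\ell(w;z)=1-\langle z,y\rangle+\psi(w)+\frac12\sum_{I\in\mathcal S:\ z\notin I}x_I^2 .
$$
Then $\frac12\operatorname{diag}(\mathrm{Id},\gamma\,\mathrm{Id})\preceq\nabla^2\psi\preceq\frac32\mathrm{Id}$. Both $\psi$ and $\nabla\psi$ vanish at the origin. The losses are therefore convex and $3$-smooth, and $\ell\ge1-\|y\|+\|y\|^2/4\ge0$.

The risk is
$$
R(w)=1+\psi(w)+\frac12\Big(1-\frac n{2m}\Big)\|x\|^2 .
$$
It is $\frac12$-strongly convex and is minimized at the origin. Take $w_0=0$, so that $v=0$.

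With probability at least $1-\delta$, the sample forms a set $S\in\mathcal S$. In that case $\|\xi_S\|^2=1/n$. Hence $|\xi_S|_\tau\le2\sqrt{\tau/n}=\tau/4$ for $\tau=64/n$.

Let $\theta\in[c/4,c/2]$ solve $2\theta=c\cos\theta$. Direct differentiation shows that $\nabla F_S$ vanishes at the point
$$
y=\frac{s_S}M,\qquad x_S=\frac\theta{M\sqrt\gamma},\qquad x_I=0\quad(I\ne S).
$$
This point is therefore $\hat w$. Since $M\le2n$,
$$
F(\hat w)-F(v)\ge R(\hat w)-R^*\ge\frac{x_S^2}4\ge\frac{c^2}{256\gamma n^2}.
$$

**Part (b).** Let $\theta=\log(1/\delta)/(4n)\le1/2$. Take $z\sim\mathrm{Bernoulli}(\theta)$, $\ell(w;z)=zw^2/2$ and $w_0=1$. With $\bar z$ denoting the sample mean,
$$
v=\frac\gamma{\gamma+\theta},\qquad\mathcal E(u)=\frac{\gamma+\theta}2u^2,\qquad\xi_S=v(\bar z-\theta).
$$
The Chernoff bound gives $\mathbb P(\bar z\ge8\theta)\le(e/8)^{8\theta n}\le\delta$. Hence $\tau=1568\,v^2\theta^2/(\gamma+\theta)$ satisfies $\mathbb P(|\xi_S|_\tau>\tau/4)\le\delta$.

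All observations vanish with probability $(1-\theta)^n\ge e^{-2\theta n}=\sqrt\delta$. In that case $\hat w=1$, and
$$
F(\hat w)-F(v)=\frac{\theta^2}{2(\gamma+\theta)}=\frac\tau{(56v)^2}\ge\tau\Big(\frac\theta{56\gamma}\Big)^2.\qquad∎
$$

## Appendix B: Proofs for the Results in Section 3

We use two standard bounds for the mean $\bar X$ of $n$ i.i.d. centered vectors in a Hilbert space (Pinelis, 1994; Juditsky and Nemirovski, 2008). For $x\ge1$, each holds with probability at least $1-2e^{-x}$:

- If $\|X\|\le b$, then $\|\bar X\|^2\lesssim x\,\mathbb E\|X\|^2/n+b^2x^2/n^2$.
- If $\mathbb E\exp(\|X\|^2/\sigma^2)\le2$, then $\|\bar X\|^2\lesssim\sigma^2x/n$.

Write $\Delta(w)=R(w)-R^*$. For $w^*\in W^*$, put
$$
h^*(z)=\ell(v;z)-\ell(w^*;z)-\langle\nabla\ell(w^*;z),v-w^*\rangle .
$$
Convexity, smoothness and the first-order optimality of $w^*$ give
$$
0\le h^*\le\frac L2\|v-w^*\|^2,\qquad\mathbb Eh^*\le\Delta(v),\qquad\|\nabla\ell(v;z)-\nabla\ell(w^*;z)\|^2\le2Lh^*(z).\tag{11}
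$$
Consequently, with probability at least $1-2e^{-x}$,
$$
\|\xi_S-\zeta_S\|^2\lesssim\frac{Lx}n\Delta(v)+\frac{L^2x^2}{n^2}\|v-w^*\|^2.\tag{12}
$$
The population proximal map is nonexpansive and fixes $w^*$. Therefore $\|v-w^*\|\le\|w_0-w^*\|$.

### B.1 Proof of Theorem 4

Let $D=\|w_0-w^*\|$ and $b=\gamma^2D^2/\lambda$. By quadratic growth, every $w$ of finite risk satisfies
$$
F(w)-F(v)\ge F(w)-F(w^*)\ge\Delta(w)-\gamma D\|w-w^*\|\ge\Delta(w)-\sqrt{2b\Delta(w)}\ge\frac{\Delta(w)}2-b .
$$
In particular, $\Delta(v)\le2b$. For $\tau\ge b$ and $u\in K_\tau$, it follows that
$$
\Delta(v+u)\le4\tau,\qquad\|u\|\le\|v+u-w^*\|+\|v-w^*\|\le5\sqrt{\tau/\lambda}.\tag{13}
$$

The inequality $F(v)\le F(w^*)$ also gives $\Delta(v)\le\gamma D^2/2$. Apply (12) with $x=\log(1/\delta)$, and note that $Lx/n\le\gamma$. With probability at least $1-3\delta$,
$$
\|\xi_S\|^2\lesssim\nu^2+\gamma^2D^2 .
$$
Take $\tau=C(\nu^2+\gamma^2D^2)/\lambda$ with $C$ large enough. Then (13) shows that $\mathbb P(|\xi_S|_\tau>\tau/4)\le3\delta$.

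By Theorem 1, $\hat w-v\in K_\tau$ except with probability $(3\cdot2^{15}+2^{13})\delta\le2^{17}\delta$. The first claim now follows from (13). The second follows from $D^2\le2\Delta(w_0)/\lambda$. ∎

### B.2 Proof of Theorem 5

Let $F_t$ and $\hat F_t$ be the population and empirical objectives of step $t$. Let $v_t$ minimize $F_t$, and let $w_t^*$ be the projection of $w_{t-1}$ onto $W^*$. Denote the minibatch gradient noises at these two points by $\xi_t$ and $\zeta_t$. Put
$$
D_t=D(w_t,W^*),\qquad b_t=F_t(v_t)-R^*,\qquad B_t=F_t(w_t)-R^* .
$$
The number $b_t$ is determined by the past. Moreover, $\Delta(v_t)\le b_t\le B_t$ and $\Delta(w_t)\le B_t$. Since $\gamma_t\ge\lambda/8$,
$$
b_t\ge\frac\lambda2D^2(v_t,W^*)+\frac\lambda{16}\|v_t-w_{t-1}\|^2\ge\frac\lambda{18}D_{t-1}^2\ge\frac\lambda{18}\|v_t-w_t^*\|^2.\tag{14}
$$

*Step 1: A recursion.* Strong convexity gives $\hat F_t(w_t)+\frac{\gamma_t}2D_t^2\le\hat F_t(w_t^*)$. The decomposition in Appendix A.1 gives $\hat F_t(w_t)\ge\hat F_t(v_t)-\|\xi_t\|^2/(2\gamma_t)$.

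Let $X_t$ be the population mean minus the minibatch mean of $h^*$, formed with $v_t$ and $w_t^*$. Let $M_t=-\langle\zeta_t,v_t-w_t^*\rangle$. Then
$$
\hat F_t(v_t)-\hat F_t(w_t^*)=b_t-\frac{\gamma_t}2D_{t-1}^2-X_t-M_t .
$$
Combining these three relations yields
$$
B_t+\frac{\gamma_t}2(D_t^2-D_{t-1}^2)\le\Gamma_t+X_t+M_t,\qquad\Gamma_t:=B_t-b_t+\frac{\|\xi_t\|^2}{2\gamma_t}.\tag{15}
$$

*Step 2: The three error terms.* Put $p=\log(C_1T/\delta)$, with $C_1$ a large absolute constant. By the condition on $n$, the ratio $\omega:=Lp/(\lambda n)$ can be made smaller than any prescribed absolute constant. The one-step estimates below are conditional on the past.

By (11) and (14), $h^*\le9Lb_t/\lambda$ and $\mathbb Eh^*\le b_t$. Bernstein's inequality gives, except with probability $e^{-p}$,
$$
X_t\le C(\sqrt\omega+\omega)b_t\le b_t/8 .
$$

For $1\le x\le p$, relations (12) and (14) give $\|\xi_t\|^2\lesssim\sigma^2x/n+\omega\lambda b_t$, except with probability $4e^{-x}$. For small $\omega$ we also have $\gamma_tn/L\ge2^{14}p$. Corollary 1 with $A=\gamma_t\,\mathrm{Id}$ therefore shows that, for an absolute constant $C_2\ge e$ and small enough $\omega$,
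$$
\mathbb P\Big(\Gamma_t>\frac{b_t}8+\frac{C_2\sigma^2x}{\gamma_tn}\ \Big|\ \text{past}\Big)\le C_2e^{-x},\qquad0\le x\le p .
$$
Define
$$
Z_t=\min\Big\{p,\ \frac{\gamma_tn}{C_2\sigma^2}\big(\Gamma_t-b_t/8\big)_+\Big\}.
$$
Its conditional tail is at most $C_2e^{-x}$ for every $x\ge0$. Hence $\mathbb E[e^{Z_t/2}\mid\text{past}]\le1+C_2$. By Markov's inequality, with probability at least $1-\delta/3$,
$$
\sum_tZ_t\lesssim T+\log(1/\delta).
$$
Choose $C_1\ge3(1+C_2)$. A union bound then shows that, with probability at least $1-\delta/3$,
$$
\Gamma_t+X_t\le\frac{b_t}4+\frac{C_2\sigma^2Z_t}{\gamma_tn}\qquad\text{for all }t\le T .
$$

Finally, $M_t$ is conditionally centered and sub-Gaussian. By (14), for every real $\theta$,
$$
\mathbb E[e^{\theta M_t}\mid\text{past}]\le\exp\Big(\frac{C\theta^2\sigma^2b_t}{\lambda n}\Big).
$$
Use $\theta=c(t+1)\lambda n/(\sigma^2T)$ at step $t$, with $c$ small. Markov's inequality for the resulting exponential supermartingale gives, with probability at least $1-\delta/3$,
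$$
\sum_t(t+1)M_t\le\frac14\sum_t(t+1)b_t+\frac{C\sigma^2T\log(1/\delta)}{\lambda n}.
$$

*Step 3: Summation.* Work on the intersection of these three events. Multiply (15) by $t+1$ and sum over $t$. Using $b_t\le B_t$ and $(t+1)/\gamma_t\le16/\lambda$, we get
$$
\frac12\sum_t(t+1)B_t+\frac\lambda{16}\sum_tt(t+1)(D_t^2-D_{t-1}^2)\le\frac{C\sigma^2T\log(1/\delta)}{\lambda n}.
$$
Apply $B_t\ge\lambda D_t^2/2$ to half of the first sum. The distance terms then telescope:
$$
\frac\lambda{16}\sum_t\big[(t+1)(t+2)D_t^2-t(t+1)D_{t-1}^2\big]\ge-\frac{\lambda D_0^2}8 .
$$
Therefore
$$
\sum_tt\,\Delta(w_t)\lesssim\lambda D_0^2+\frac{\sigma^2T\log(1/\delta)}{\lambda n}.
$$
Convexity of $R$ and the inequality $\lambda D_0^2\le2\Delta(w_0)$ complete the proof. ∎
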